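\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}

\title{On the Optimal Size of Universal Simulators of Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A universal simulator of attention is a transformer encoder that reads the weights of an attention $T$ and an input $X$, one number per token, and returns $T(X)$. Dutta et al.\ built such simulators from average-hard attention. On $n\times n$ matrices theirs has $\Theta(n^2)$ heads, and no lower bound accompanies it. \emph{How large must an exact simulator be, and can one transformer serve matrices of every size?} For hard attention we determine the trade-off between width and number of tokens for every matrix shape, up to an arbitrarily small loss in the exponent: their product is the tensor rank of a matrix multiplication. In the square case, constant depth, one head per layer and width $O(n^{\omega-2+\eps})$ suffice without padding, where $\omega<2.372$ is the matrix multiplication exponent, and $\omega-2$ is optimal. Given $O(n^{\omega+\eps})$ tokens, one fixed transformer works for all $n$, and $\omega$ is optimal even if softmax heads are allowed. Finally, we prove unconditionally that without padding no fixed transformer, hard or soft, is a universal simulator.
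\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic test for a model of computation is whether it can interpret its own programs, and at what cost. \citet{dutta2025} put this test to the transformer encoder. An attention $T$ of order $(n,d,d_v)$ is given by matrices $A\in\R^{d\times d}$ and $V\in\R^{d\times d_v}$, and maps $X\in\R^{n\times d}$ to
\begin{equation}\label{eq:att}
T(X)=\sigma(XAX^\top)XV,
\end{equation}
where $\sigma$ is the row-wise softmax. Their main theorem gives a constant-depth network with average-hard attention, written in RASP \citep{weiss2021}, that turns the list $\langle T,X\rangle$ of the entries of $X$, $A$ and $V$ into $T(X)$.

That network spends a head on each entry of each matrix product. With $m=\max(n,d,d_v)$ it has $\Theta(nm)$ heads, and it is presented under the condition $n\le\min(d,d_v)$. Its authors point out that they have no lower bound. Moreover, the network grows with the order, whereas a universal Turing machine is a single finite object. We therefore ask: \textit{what is the least size of a simulator of attention, and when can one fixed transformer simulate attention of every order?}

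The answers are expressed through $M$, the tensor rank of multiplying an $n\times d$ matrix by a $d\times m$ matrix. Below, $N$ is the number of tokens given to the simulator, including blank padding, $L$ is its depth and $w$ is its width. Width bounds the embedding dimension, the total dimension of the heads and the number of feed-forward units.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item For every order and every admissible $N$ we construct a hard-attention simulator with $O(1/\eps)$ layers, one head per layer and width $O_\eps(m^\eps(1+M/N))$ (Theorem~\ref{thm:upper}). With no padding this saves a factor $\Omega(m^{1-\eps})$ over $nm$ at every order. For $n=d=d_v$ it lowers the width from $\Theta(n^2)$ to $O(n^{0.372})$. Once $N\ge C_\eps m^\eps M$, a single transformer $\U_\eps$ serves all orders.
\item The trade-off is optimal: every hard-attention simulator has $NLw=\Omega(M)$ (Theorem~\ref{thm:lower}). When $n\le d=d_v$, the same holds with softmax heads of bounded dimension.
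\item Padding cannot be avoided, whatever the value of $\omega$. A simulator of any depth whose softmax heads have dimension at most $h<d$ has $NLw=\Omega(\sqrt{1-h/d}\;n^{5/4})$ (Theorem~\ref{thm:soft}). Hence no fixed transformer is universal on unpadded inputs.
\end{itemize}

\section{Related Works}
\label{sec:related}

We first fix the meaning of \emph{simulate}. A simulator must return \eqref{eq:att} exactly on all real inputs. As in the RASP programs of \citet{dutta2025}, elementwise arithmetic, remainders and exponentials are primitive operations, but we count each use of one towards the width. Our lower bounds concern this exact model and make no claim about approximate simulation.

\begin{table}[t]
\centering
\caption{Constant-depth hard-attention simulators for $n=d=d_v$. The second row is what the circuit evaluator of \citet{ehrmuth2026} gives on the schoolbook circuit for \eqref{eq:att}, once exponentials and division are added; it needs the wiring of the circuit as input. The exponents $\omega-2$ and $\omega$ are optimal by Theorem~\ref{thm:lower}.}
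\label{tab:compare}
\medskip
\begin{tabular}{lccc}
\toprule
 & Tokens & Width & One network for all $n$\\
\midrule
\citet{dutta2025} & $\Theta(n^2)$ & $\Theta(n^2)$ & no\\
Circuit evaluation & $\Theta(n^3)$ & $O(1)$ & yes\\
\midrule
Theorem~\ref{thm:upper}(a) & $3n^2$ & $O(n^{\omega-2+\eps})$ & no\\
Theorem~\ref{thm:upper}(b) & $O(n^{\omega+\eps})$ & $O(1)$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Transformers that run other models.}
\citet{giannou2023} program looped transformers to carry out linear algebra, and \citet{hu2025} approximate attention heads specified in a prompt. \citet{liu2026} give fixed softmax transformers that reproduce every model of a prescribed size exactly. There the target weights are applied by the input embedding, and the width grows with $d$. \citet{merrill2025} characterize the languages recognized with polynomial padding. \citet{ehrmuth2026} show that a fixed average-hard transformer evaluates constant-depth arithmetic circuits presented with one token per wire. Table~\ref{tab:compare} compares the constructions that read one number per token.

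\textbf{Algebraic complexity and lower bounds.}
Our construction uses the recursion of \citet{strassen1969}, evaluated one tensor factor at a time as in Yates's algorithm. Fast matrix multiplication has been carried out in constant depth by threshold circuits \citep{parekh2018} and spread over communicating processors \citep{censor2015}. The additional work here is to do it with one head, at every width, and without being given the wiring. \citet{salishev2026} relate the number of pointwise nonlinearities needed for a matrix product to bilinear rank. \citet{amsel2024} separate full-rank from low-rank heads within an attention layer; Theorem~\ref{thm:soft} is an exact separation of this kind that allows any depth and padding.

The closest lower bound is that of \citet{saha2026}, who show that arithmetic circuits with exponentials and logarithms need matrix multiplication size to evaluate wide transformers. They count every gate. A single attention layer on $N=3n^2$ tokens may already perform on the order of $n^4$ operations, so such a count does not restrict a simulator. We share with them the Taylor truncation of \citet{strassen1973} and the reverse differentiation of \citet{baur1983}. Our other tools are the transcendence theorem of \citet{ax1971} and a rank argument of \citet{meshulam1985}.

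\section{Preliminaries}
\label{sec:prelim}

We write $[k]=\{0,\dots,k-1\}$, $\odot$ for the entrywise product and $\otimes$ for the Kronecker product. The indicator of a statement $S$ is $\mathbf{1}\{S\}$. Implied constants are absolute unless they carry a subscript or the bound involves $\eps$.

\subsection{Transformer Encoder}

A transformer of width $w$ keeps a vector in $\R^w$ at each token. A layer consists of an attention sublayer and a feed-forward sublayer, both with residual connections.

A head forms queries $\mathbf q_t$, keys $\mathbf k_s$ and values by affine maps, and uses the scores $\langle\mathbf q_t,\mathbf k_s\rangle$. Its \emph{dimension} is the length of $\mathbf q_t$. A \emph{hard} head averages the values at the tokens of maximal score, and a \emph{softmax} head weights them by the softmax of the scores. In each layer the query lengths of the heads sum to at most $w$, and so do the value lengths. The outputs of the heads are combined linearly. A transformer is \emph{hard} if all its heads are.

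The feed-forward sublayer has at most $w$ hidden units between two affine maps. Each unit applies one of
\begin{equation}\label{eq:units}
\ReLU(z),\qquad \lfloor z\rfloor,\qquad z^2,\qquad 1/z,\qquad \exp z,\qquad \log z,
\end{equation}
with the conventions $1/0=0$ and $\log z=0$ for $z\le0$. Some restriction on the units is needed for width to be meaningful, since arbitrary maps can pack many reals into one.

A computation is \emph{local} if each token performs it on its own coordinates in a constant number of feed-forward sublayers. Products, remainders and powers $a^b=\exp(b\log a)$ with $a>0$ are local. So are the integer tests $\mathbf 1\{a=b\}=\ReLU(1-(a-b)^2)$ and $\mathbf 1\{a<b\}=\ReLU(b-a)-\ReLU(b-a-1)$. Hence a fixed table with $k$ entries can be read locally in width $O(k)$. We write intermediate results into fresh coordinates, so the widths of successive steps add.

\subsection{Simulators and Tensor Rank}

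The input $\langle T,X\rangle$ lists the entries of $X$, $A$ and $V$ in row-major order, followed by zeros up to a length
\[
N\ \ge\ N_0=\max(nd+d^2+dd_v,\ nd_v).
\]
It is \emph{unpadded} if $N=N_0$, the least length that holds both the input and the output. Token $t\in[N]$ starts with its entry and the integers $t,n,d,d_v$; its other coordinates are zero. A transformer \emph{simulates order $(n,d,d_v)$ on $N$ tokens} if, for all real $X,A,V$, a designated coordinate of the first $nd_v$ tokens finally lists $T(X)$ in row-major order.

Let $R(a,b,c)$ be the real tensor rank of the product of an $a\times b$ and a $b\times c$ matrix. It is monotone, symmetric in its arguments and submultiplicative, and $\max(ab,bc,ac)\le R(a,b,c)\le abc$. Also $n^\omega\le R(n,n,n)\le n^{\omega+o(1)}$. See \citet[Chapters 14 and 15]{burgisser1997}. Throughout,
\[
m=\max(n,d,d_v),\qquad M=R(n,d,m).
\]
Note that $dm\le N_0\le 3M$ and $M/N_0\le n$.

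\section{On Simulating Attention in Small Width}
\label{sec:upper}

We begin with two propositions. The first is the only use we make of attention. The second shows that finitely many multiplication schemes are nearly optimal for all orders. Lemmas~\ref{lem:load}--\ref{lem:mult} then implement these schemes, and Theorem~\ref{thm:upper} assembles the simulator.

\begin{proposition}[Lookup]\label{prop:lookup}
Suppose each token $s$ holds integers $k_s,q_s$ and a vector $y_s\in\R^W$. With $O(1)$ layers, one hard head and width $O(W)$, each token $t$ can obtain the mean of the $y_s$ with $k_s=q_t$, or zero if there are none.
\end{proposition}
\begin{proof}
We use the standard score $2q_tk_s-k_s^2=q_t^2-(k_s-q_t)^2$ \citep[see, e.g.,][]{ehrmuth2026}. It is maximal exactly at the keys nearest to $q_t$. Average $(y_s,k_s,k_s^2)$ over these tokens. The last two averages give the mean $\delta$ of $(k_s-q_t)^2$, which is $0$ if a match exists and at least $1$ otherwise. Multiply the first average by $\ReLU(1-\delta)$.
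\end{proof}

A token that has nothing to offer in a lookup takes the key $-1$.

\begin{proposition}\label{prop:menu}
For each integer $K\ge4$ there is a finite set of triples of integers at least $2$ with the following property. For every order, some triple $(n_0,d_0,m_0)$ in the set and some integer $u\ge1$ satisfy $n_0^{uK}\ge n$, $d_0^{uK}\ge d$ and $m_0^{uK}\ge m$, and the number $B=R(n_0,d_0,m_0)^u$ satisfies
\begin{equation}\label{eq:B}
B=O_K(m^{4/K}),\qquad B^{K+2}=O_K(Mm^{12/K}).
\end{equation}
The triple, $u$ and $B$ are computable locally from $n,d,d_v$, with weights depending only on $K$.
\end{proposition}
\begin{proof}
For a vector $y$ of three nonnegative integers put $f(y)=\log_2R(2^{y_1},2^{y_2},2^{y_3})$. This function is monotone and subadditive, and $f(y)\le y_1+y_2+y_3$. By Fekete's lemma, $f(ky)/k$ converges to its infimum $\bar f(y)$ as $k\to\infty$. Fix $k$ such that $f(ky)\le k(\bar f(y)+1)$ for all $y\in\{1,\dots,K\}^3$. The required set consists of the triples $(2^{ky_1},2^{ky_2},2^{ky_3})$ for these $y$.

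Given an order, let $x=(\lceil\log_2n\rceil,\lceil\log_2d\rceil,\lceil\log_2m\rceil)$ and put
\[
u=\lfloor x_3/(kK^2)\rfloor+1,\qquad g=ukK,\qquad y_i=\lfloor x_i/g\rfloor+1.
\]
Then $x_3/K<g\le x_3/K+kK$, so $1\le y_i\le K$. Also $x_i<gy_i\le x_i+g$. The lower bounds on $gy_i$ give the three size conditions, and the upper bounds give
\[
\log_2B^K=uKf(ky)\le g\bar f(y)+g\le f(gy)+g\le f(x)+4g\le\log_2M+3+4g.
\]
Thus $B^K=O_K(Mm^{4/K})=O_K(m^4)$, which yields \eqref{eq:B}. The formulas for $x,u,g,y$ are local, and the triple and its rank are read from a table with $K^3$ entries.
\end{proof}

For each triple in the set, fix a decomposition of length $B_0=R(n_0,d_0,m_0)$. This means three real matrices with
\begin{equation}\label{eq:dec}
\sum_{\rho\in[B_0]}\alpha_0[\rho,(i,k)]\;\beta_0[\rho,(k',j)]\;\gamma_0[\rho,(i',j')]=\mathbf 1\{i=i',\ k=k',\ j=j'\}
\end{equation}
for $i,i'\in[n_0]$, $k,k'\in[d_0]$ and $j,j'\in[m_0]$. Their $u$-th Kronecker powers $\alpha,\beta,\gamma$ have $B$ rows and satisfy the same identity for $(\bar n,\bar d,\bar m)=(n_0^u,d_0^u,m_0^u)$. Number the column pairs in row-major order. There are at most $B$ of them, so after appending zero columns we may regard $\alpha,\beta,\gamma$ as $B\times B$ matrices.

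A \emph{cube} is a real array indexed by $[B]^K$. We say that matrices of shapes $\bar n^K\times\bar d^K$, $\bar d^K\times\bar m^K$ and $\bar n^K\times\bar m^K$ have \emph{types} $\alpha$, $\beta$ and $\gamma$, respectively. Smaller matrices are extended by zeros. A matrix of type $\alpha$ is placed in a cube by putting its entry $(i,k)$ at the index $(i_r\bar d+k_r)_{r\in[K]}$, where $i_r$ and $k_r$ are the digits of $i$ and $k$ in bases $\bar n$ and $\bar d$. The other types are placed likewise. The remaining entries of the cube are irrelevant, since they meet only zero columns in the formulas below. Multiplying \eqref{eq:dec} over all digits shows that, for $P,Q,E$ of types $\alpha,\beta,\gamma$,
\begin{align}
PQ&=(\gamma^\top)^{\otimes K}\big(\alpha^{\otimes K}P\odot\beta^{\otimes K}Q\big),\label{eq:prod1}\\
EQ^\top&=(\alpha^\top)^{\otimes K}\big(\gamma^{\otimes K}E\odot\beta^{\otimes K}Q\big).\label{eq:prod2}
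\end{align}

Let $\kappa$ be the largest element of $\{1,\dots,K\}$ with $B^{\kappa+1}\le N$, or $0$ if there is none. We store a cube in the first $B^\kappa$ tokens, using $W=B^{K-\kappa}$ coordinates of each. The first $\kappa$ components of an index select the token, and the others select the coordinate. If $\kappa<K$ then $N<B^{\kappa+2}$. Hence
\begin{equation}\label{eq:W}
W\le\max(1,\ B^{K+2}/N).
\end{equation}

\begin{lemma}[Loading and unloading]\label{lem:load}
A matrix listed in consecutive tokens, or its transpose, can be loaded into a cube of any type large enough to contain it. Conversely, a top-left block of a stored matrix having at most $N$ entries can be listed in the first tokens. Each operation takes $O(1)$ layers and width $O_K(W)$.
\end{lemma}
\begin{proof}
A token responsible for a matrix entry computes locally the digits of its row and column, and from them the address $(t,c)\in[B^\kappa]\times[W]$ of that entry in the cube. For the transpose it first exchanges the row and column. It also computes the unit vector $\mathbf e_c\in\R^W$.

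To load an entry $z$, the token offers $(z\mathbf e_c,\mathbf e_c)$ under the key $t$. Token $t$ looks up its own index and divides the first half of the result by the second, coordinatewise. Distinct entries have distinct addresses, so it obtains $z$ in coordinate $c$, and zero where nothing was offered.

To unload, each storing token offers its vector under its own index. The responsible token looks up $t$ and takes the inner product with $\mathbf e_c$.
\end{proof}

\begin{lemma}[Coefficients]\label{lem:coef}
In $O(1)$ layers every token can obtain one entry of its choice of $\alpha$, $\beta$ or $\gamma$. Width $O(B^2)$ always suffices. If $N\ge B^3$, width $O_K(1)$ suffices, with weights depending only on $K$.
\end{lemma}
\begin{proof}
For the first claim, put the three tables in the weights. For the second, consider $\alpha$; the other two are treated identically. If $c=i\bar d+k<\bar n\bar d$, then
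\[
\alpha[\rho,c]=\prod_{v\in[u]}\alpha_0[\rho_v,(i_v,k_v)],
\]
where the digits are now taken in bases $B_0$, $n_0$ and $d_0$. Since $uB^2\le B^3\le N$, there is a token with index $(\rho B+c)u+v$ for every $\rho,c\in[B]$ and $v\in[u]$. It computes its three digits and reads the factor $a=\alpha_0[\rho_v,(i_v,k_v)]$ from a table of size $O_K(1)$. It takes $a=0$ if $c\ge\bar n\bar d$. It then offers $(\mathbf 1\{a=0\},\mathbf 1\{a<0\},\log|a|)$ under the key $\rho B+c$.

A lookup of this key, multiplied by $u$, returns the number $z$ of zero factors, the number $s$ of negative factors and the sum $l$ of the logarithms. The desired entry is $\mathbf 1\{z=0\}\,(1-2(s\bmod2))\,e^{l}$.
\end{proof}

\begin{lemma}[Multiplication]\label{lem:mult}
The products \eqref{eq:prod1} and \eqref{eq:prod2} of stored matrices can be computed in $O(K)$ single-head hard layers of width $O_K(W+B^2)$. If $\kappa=K$, width $O_K(1)$ suffices, with weights depending only on $K$.
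\end{lemma}
\begin{proof}
Entrywise products are local. It remains to apply $U^{\otimes K}$ to a cube, where $U$ is one of $\alpha,\beta,\gamma$ or a transpose of one. We apply $U$ to the $K$ components of the index in turn.

If component $r$ belongs to the coordinate, this is one fixed linear map on $\R^W$, which we put in the weights. This case does not arise when $\kappa=K$.

Otherwise component $r$ is a base-$B$ digit $t_r$ of the token index $t\in[B^\kappa]$. Since $B^{\kappa+1}\le N$, we can give token $t$ the $B$ helpers $t+bB^\kappa$, $b\in[B]$. Helper $b$ looks up the vector stored at the token obtained from $t$ by changing $t_r$ to $b$. It multiplies this vector by $U[t_r,b]$, obtained from Lemma~\ref{lem:coef}, and offers the result under the key $t$. Token $t$ looks up its own index and multiplies by $B$. This is the required sum over $b$.

Each component costs $O(1)$ layers, one use of Lemma~\ref{lem:coef} and $O(W)$ further coordinates. If $\kappa=K$, then $W=1$ and $N\ge B^3$, so the second part of that lemma applies.
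\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\langle T,X\rangle$ on $N\ge N_0$ tokens.}
Load $X$ as type $\alpha$ and $A$ as type $\beta$. Compute $XA$ by \eqref{eq:prod1} and unload it.\;
Load $XA$ as type $\alpha$ and $X^\top$ as type $\beta$. Compute $S=XAX^\top$ by \eqref{eq:prod1}.\;
Exponentiate the cube of $S$ entrywise, obtaining a matrix $E$ of type $\gamma$.\;
Apply \eqref{eq:prod2} with $Q=X^\top$, and again with $Q$ the $d\times n$ all-ones matrix. Unload the top-left $n\times d$ blocks $Y$ and $Z$ of the results.\;
Load the entrywise quotient $Y/Z$ as type $\alpha$ and $V$ as type $\beta$. Compute their product by \eqref{eq:prod1} and unload its top-left $n\times d_v$ block.\;
\caption{Simulating an attention of order $(n,d,d_v)$.}
\label{alg:sim}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $\eps\in(0,1]$ there is a constant $C_\eps$ such that the following hold.
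\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For every order $(n,d,d_v)$ and every $N\ge N_0$, some hard transformer with $O(1/\eps)$ layers, one head per layer and width at most $C_\eps m^\eps(1+M/N)$ simulates that order on $N$ tokens.
\item There is one hard transformer $\U_\eps$, with $O(1/\eps)$ layers and one head per layer, that simulates every order on every number of tokens $N\ge C_\eps m^\eps M$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $K=\lceil12/\eps\rceil$ and run Algorithm~\ref{alg:sim}. Every matrix fits its type by Proposition~\ref{prop:menu}. Every matrix that is loaded or unloaded has at most $N_0$ entries. The $n\times n$ matrix $S$ stays in its cube, which is why no relation between $n$ and $d$ is needed.

Line 3 turns the zero extension of $S$ into ones. This is harmless, because the columns $j\ge n$ of both matrices $Q$ in line 4 are zero. Thus, for $i\in[n]$ and $k\in[d]$,
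\[
Y_{ik}=\sum_{j\in[n]}e^{S_{ij}}X_{jk},\qquad Z_{ik}=\sum_{j\in[n]}e^{S_{ij}}.
\]
So $Y/Z=\sigma(XAX^\top)X$, and line 5 returns $T(X)$.

There are five products, so the depth is $O(K)$ and the width is $O_K(W+B^2)$. Part (a) follows from \eqref{eq:B} and \eqref{eq:W}. For (b), take $C_\eps$ so large that $C_\eps m^\eps M\ge\max(N_0,B^{K+1})$ at every order. Then $\kappa=K$ and $W=1$. The order enters Lemmas~\ref{lem:load}--\ref{lem:mult} only through numbers that the tokens compute locally, so the weights depend only on $K$.
\end{proof}

\begin{corollary}\label{cor:square}
For $n=d=d_v$, constant depth and width $O(n^{\omega-2+\eps})$ suffice on the unpadded input. A fixed transformer suffices on $O(n^{\omega+\eps})$ tokens.
\end{corollary}

\begin{remark}[Numerical values]
The bound $\omega\le2.371552$ of \citet{vxxz2024} gives width $O(n^{0.372})$. The bound $\omega\le9/4$ in a recent preprint \citep{openai2026} gives $O(n^{1/4+\eps})$. If $d=d_v$ and $n\le d^{0.32}$, then $M=d^{2+o(1)}$ \citep{vxxz2024}, and width $O(d^\eps)$ suffices without padding.
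\end{remark}

\begin{remark}[Multiple heads]
One fixed transformer also handles any number of target heads. Concatenate their inputs in blocks of length $N\ge C_\eps m^\eps M$, and supply $N$ along with the order. Token $t$ acts as token $t\bmod N$ of $\U_\eps$ and adds $(N+1)\lfloor t/N\rfloor$ to its keys and queries. All original keys lie in $\{-1,\dots,N-1\}$ and all queries whose answers are used lie in $[N]$, so the blocks do not interfere.
\end{remark}

\section{Discussion on Optimality}
\label{sec:lower}

Fix an order with $n,d\ge2$, and a simulator of it with $L$ layers and width $w$ on $N$ tokens. Its weights may be arbitrary reals depending on the order. Its hard heads are unrestricted, and its softmax heads have dimension at most $h$. For a hard simulator take $h=0$.

Let $\xi=(X,A,V)$ be the vector of input variables and let $x_i$ be row $i$ of $X$. Put
\[
s_{ij}=x_iAx_j^\top,\qquad Z_i=\sum_je^{s_{ij}},\qquad v_j=(XV)_{j0},\qquad o_i=\frac1{Z_i}\sum_je^{s_{ij}}v_j .
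\]
The $o_i$ form the first column of the output. Finally let $\nu=\lfloor n/2\rfloor$, $I=[\nu]$ and $J=\{\nu,\dots,2\nu-1\}$.

\begin{lemma}\label{lem:nodes}
There are an open ball $\mathcal B$ of inputs and a list of $O(NLw)$ real-analytic functions on $\mathcal B$, called \emph{nodes}, that includes every coordinate of every token at every layer. Each node is one of the following.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item An input variable, a constant or an affine function of earlier nodes.
\item A product of two earlier nodes, or $1/y$, $\exp y$ or $\log y$ for an earlier node $y$. Here $y$ is nowhere zero for $1/y$ and positive for $\log y$.
\item A sum $\sum_{s\in[N]}e^{\langle\mathbf q_t,\mathbf k_s\rangle}y_s$ belonging to a softmax head and a token $t$. Here $y_s$ is either $1$ or a fixed coordinate of the value at $s$. The $y_s$ and the coordinates of $\mathbf q_t$ and $\mathbf k_s$ are earlier nodes.
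\end{enumerate}
\end{lemma}
\begin{proof}
A continuous function on a ball has constant sign, possibly zero, on some smaller ball. It also has constant integer part on some smaller ball. Follow the computation in order, and shrink the ball in this way for the argument of each hidden unit and for each difference of two scores in a hard head. Every ReLU, floor and hard head then becomes affine. Every reciprocal or logarithm becomes zero or of type (ii). An output coordinate of a softmax head is a quotient of two nodes of type (iii). Each token contributes $O(w)$ nodes per layer.
\end{proof}

The same proof, and so everything below, allows arbitrary positional embeddings and RASP selectors built from comparisons.

The \emph{exponents} of the simulator are the argument $y$ of each node $\exp y$, the value of each node $\log y$, and the $N$ scores in each node of type (iii). For a base point $\xi_0\in\mathcal B$, let $z^{(k)}$ be the homogeneous part of degree $k$ of the Taylor series of $z$ at $\xi_0$. It is a form in the increments $\dot X,\dot A,\dot V$.

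\begin{lemma}\label{lem:taylor}
There is a set $\Pi$ of $O((h+1)NLw)$ products of two linear forms whose span contains $z^{(2)}$ for every node $z$. If the simulator is hard, every $z^{(3)}$ lies in the ideal generated by $\Pi$.
\end{lemma}
\begin{proof}
We use induction along the list. Nodes of type (i) need no new product. For $z=yy'$, add $y^{(1)}y'^{(1)}$ to $\Pi$. For $z=\phi(y)$, add $(y^{(1)})^2$. With the derivatives of $\phi$ taken at $y(\xi_0)$, we have
\[
z^{(2)}=\phi'y^{(2)}+\tfrac12\phi''(y^{(1)})^2,\qquad
z^{(3)}=\phi'y^{(3)}+\phi''y^{(1)}y^{(2)}+\tfrac16\phi'''(y^{(1)})^3.
\]
Together with the product rule, this proves both claims for type (ii).

For type (iii), $z^{(2)}$ is a combination of quadratic parts of earlier nodes plus a sum over $s$ of quadratic forms in $(\mathbf q_t^{(1)},\mathbf k_s^{(1)},y_s^{(1)})$. The square of $y_s^{(1)}$ does not occur. Collect the terms containing a coordinate of $\mathbf q_t^{(1)}$, over all $s$, into at most $h$ products. Every other term is a multiple of a coordinate of $\mathbf k_s^{(1)}$ times either such a coordinate or $y_s^{(1)}$. These products do not depend on $t$, and there are at most $2hw$ of them for each $s$ and each layer.
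\end{proof}

The next lemma lets us perturb the exponentials while holding the inputs fixed. All fields below are subfields of the fraction field of the real-analytic functions on $\mathcal B$. We use this case of \citet[Theorem 3]{ax1971}:
\begin{quote}
If analytic functions $y_1,\dots,y_r$ on $\mathcal B$ are $\Q$-linearly independent modulo constants, then $\R(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree over $\R$ at least $r$ plus the generic rank of the Jacobian of $(y_1,\dots,y_r)$.
\end{quote}
Let $\mathcal L$ be the list, with repetitions, of the exponents of the simulator and the $n^2$ functions $s_{ij}$. Let $\Gamma$ be its $\Q$-span modulo real constants. Let $F$ be the field generated over $\R$ by the nodes and the $e^\ell$, $\ell\in\mathcal L$.

\begin{lemma}\label{lem:deriv}
We have $\trdeg(F/\R(\xi))\ge\dim\Gamma$. For every $\Q$-linear $\lambda:\Gamma\to\Q$ there is a derivation $D$ of $F$ that vanishes on $\R(\xi)$ and satisfies
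\begin{equation}\label{eq:twist}
D(e^\ell)=e^\ell\,(D\ell+\lambda(\ell))\qquad(\ell\in\mathcal L).
\end{equation}
For this derivation,
\begin{equation}\label{eq:Do}
Do_i=\sum_j\frac{v_j-o_i}{Z_i}\,e^{s_{ij}}\lambda(s_{ij}).
\end{equation}
\end{lemma}
\begin{proof}
Let $r=\dim\Gamma$ and let $p$ be the number of input variables. Choose a basis of $\Gamma$ from $\mathcal L$. Append functions $\theta_1\xi_1,\dots,\theta_p\xi_p$, with nonzero reals $\theta_a$ chosen in turn so that independence modulo constants is preserved. Each choice excludes only countably many values. The Jacobian now has rank $p$, so Ax's theorem gives transcendence degree at least $r+2p$ over $\R$. Dropping the $p$ new exponentials and passing to the base field $\R(\xi)$ leaves at least $r$.

The derivations of $F$ vanishing on $\R(\xi)$ therefore form an $F$-vector space of dimension at least $r$. To such a derivation assign $\mu_D(\ell)=D(e^\ell)/e^\ell-D\ell$ for $\ell\in\mathcal L$. If an integer combination of members of $\mathcal L$ is constant, so is the corresponding product of exponentials, and the same combination of the $\mu_D(\ell)$ vanishes. Hence $\mu_D$ extends to an element of $\operatorname{Hom}_\Q(\Gamma,F)$, an $F$-vector space of dimension $r$.

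If $\mu_D=0$, induction along the list of nodes shows that $D$ kills every node and every $e^\ell$, so $D=0$. Thus the $F$-linear map $D\mapsto\mu_D$ is injective. By dimension it is surjective, which proves \eqref{eq:twist}. Since $Ds_{ij}=Dv_j=0$, the quotient rule gives \eqref{eq:Do}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n,d\ge2$, and consider a simulator of order $(n,d,d_v)$ with $L$ layers and width $w$ on $N$ tokens.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If its softmax heads have dimension at most $h$, then $(h+1)NLw=\Omega(R(n,d,d_v))$.
\item If it is hard, then $NLw=\Omega(M)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $T(X)=\Psi V$, where $\Psi=\sigma(XAX^\top)X$. We first show that the Jacobian $\partial\Psi/\partial X$ is invertible somewhere. Take distinct unit vectors as the rows of $X$, and let $A$ be $\theta$ times the identity. As $\theta\to\infty$, the off-diagonal attention weights and their derivatives in $X$ are $O(\theta e^{-c\theta})$ for some $c>0$. So the Jacobian tends to the identity. By analyticity we can choose $\xi_0=(X_0,A_0,V_0)\in\mathcal B$ at which both this Jacobian and $A_0$ are invertible. Apply Lemma~\ref{lem:taylor} there.

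(a) The part of a product of two linear forms that is bilinear in two disjoint sets of variables is a sum of at most two rank-one bilinear forms. The part of the output that is bilinear in $(\dot X,\dot V)$ is $\big(\frac{\partial\Psi}{\partial X}\dot X\big)\dot V$. Up to an invertible change of $\dot X$, this is matrix multiplication. Hence $R(n,d,d_v)\le2|\Pi|$.

(b) We claim that every $s_{ij}-s_{ii}$ lies, modulo constants, in the $\Q$-span of the exponents of the simulator. Otherwise some $\lambda$ vanishes on these exponents and has $\lambda(s_{ij})\ne\lambda(s_{ii})$. By induction, the derivation of Lemma~\ref{lem:deriv} kills every node, including $o_i$. The right side of \eqref{eq:Do} then vanishes on $\mathcal B$, and by analyticity on all inputs. At $A=0$ this says that $\sum_k(v_k-\bar v)\lambda(s_{ik})=0$ for all $v\in\R^n$, where $\bar v$ is the mean. So $\lambda(s_{ik})$ does not depend on $k$, a contradiction.

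In a hard simulator every exponent is a node. Each $s_{ij}-s_{ii}$ is therefore an affine function of the nodes, and the conclusions of Lemma~\ref{lem:taylor} apply to it. For $(i,j)\in I\times J$, its part bilinear in $(\dot X_I,\dot X_J)$ is $\dot x_iA_0\dot x_j^\top$. As in (a), this gives $R(\nu,d,\nu)\le2|\Pi|$.

Next, the cubic part of $\sum_{i\in I}(s_{i,\nu+i}-s_{ii})$ lies in the ideal generated by $\Pi$, so it is a sum of at most $|\Pi|$ products of three linear forms. Its part trilinear in $(\dot X_I,\dot A,\dot X_J)$ is the matrix multiplication tensor $\tr(\dot X_I\dot A\dot X_J^\top)$. Each product contributes at most six rank-one terms to it, so $R(\nu,d,d)\le6|\Pi|$.

Since $n\le3\nu$, we conclude that
\[
M\le\max\big(9R(\nu,d,\nu),\ 3R(\nu,d,d),\ R(n,d,d_v)\big)\le18|\Pi|=O(NLw).\qedhere
\]
\end{proof}

\begin{corollary}
Among hard simulators of constant depth, the width in Theorem~\ref{thm:upper}(a) is optimal within a factor $O_\eps(m^\eps)$, for all $n,d\ge2$, all $d_v$ and all $N\ge N_0$. For $n=d=d_v$, unpadded hard simulators have $Lw=\Omega(n^{\omega-2})$, and a fixed transformer with heads of either kind needs at least a constant times $n^\omega$ tokens.
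\end{corollary}

If $\omega=2$, Theorem~\ref{thm:lower} does not appear to exclude a fixed softmax transformer that needs no padding. Counting exponentials does not exclude one either, since a softmax head evaluates $N^2$ of them. The next theorem does. Its proof, in Appendix~\ref{app:soft}, shows that in a small simulator many target scores must each agree with a \emph{single} exponent of the simulator, modulo one common space of small dimension. The Hessians of these exponents then have too little rank.

\begin{theorem}\label{thm:soft}
Let $n,d\ge2$. Every simulator of order $(n,d,d_v)$ whose softmax heads have dimension at most $h<d$ satisfies
\[
NLw=\Omega\big(\sqrt{1-h/d}\;n^{5/4}\big).
\]
\end{theorem}

\begin{corollary}\label{cor:none}
Fix $d\ge2$ and $d_v$. A single transformer whose softmax heads have dimension at most $h$ can simulate the orders $(n,d,d_v)$ for all $n$ on unpadded inputs if and only if $h\ge d$. Consequently, no transformer simulates all orders on unpadded inputs.
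\end{corollary}
\begin{proof}
For fixed $d$ and $d_v$, the length $N_0$ is linear in $n$. Theorem~\ref{thm:soft} therefore rules out $h<d$. A transformer of width $w$ has $h\le w$, so it fails for $d=w+1$.

Conversely, let $h\ge d$. With a number of lookups depending only on $d$ and $d_v$, each token $i\in[n]$ collects $x_i$, $A$ and $V$. Use a softmax head with query $x_iA$, key $x_j$ and value $(x_j,1)$ on these tokens, and with zero keys and values on the others. Dividing the first $d$ output coordinates by the last gives row $i$ of $\sigma(XAX^\top)X$. Multiply by $V$ locally and distribute the entries by one more lookup.
\end{proof}

\section{Conclusion}

For exact simulation of attention by hard attention, tokens and width can be exchanged for one another, and the product required is the rank of matrix multiplication, up to a factor $m^\eps$. A universal simulator in the strict sense of one network for all orders exists with polynomial padding and does not exist without padding.

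Our bounds for softmax simulators are not tight in two regimes. For a fixed transformer and a large constant $d$, the number of tokens needed lies between $n^{5/4}$ and $n^{2+\eps}$. For unpadded square orders, constant depth and heads of unrestricted dimension, the width needed lies between $n^{(\omega-2)/2}$ and $n^{\omega-2+\eps}$. We have also not determined which of the lower bounds survive when a small error is permitted.

\appendix
\section{Appendix}
\label{app:soft}

We keep the notation of Section~\ref{sec:lower}. Let $G$ be $n$ plus twice the number of nodes, so that $G=O(NLw)$. There are at least $N$ nodes and each has at most $N$ exponents, so $|\mathcal L|\le G^2$.

\subsection{Two Lemmas on Exponentials}

\begin{lemma}\label{lem:relation}
There is a field $F_0\subseteq F$, containing $\R$ and all nodes, with $\trdeg(F_0/\R)\le G$, and there are coefficients $c_\ell\in F_0$ such that
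\begin{equation}\label{eq:relation}
\sum_{\ell\in\mathcal L}c_\ell\,e^\ell\,\lambda(\ell)=0\qquad\text{for every $\Q$-linear }\lambda:\Gamma\to\Q .
\end{equation}
The coefficients of the $n^2$ members $s_{ij}$ of $\mathcal L$ are nonzero.
\end{lemma}
\begin{proof}
Let $D$ be the derivation associated with $\lambda$, and let $z_1,z_2,\dots$ be the nodes. By \eqref{eq:twist},
\[
Dz_a=\sum_{b<a}\Lambda_{ab}\,Dz_b+\sum_{\ell\text{ an exponent of }z_a}\theta_\ell\,e^\ell\lambda(\ell),
\]
where the $\Lambda_{ab}\in F$ are the ordinary chain-rule coefficients and do not depend on $\lambda$. The factor $\theta_\ell$ is $1$ for a node $\exp y$, is $-1/y$ for a node $\log y$, and is $y_s$ for term $s$ of a node of type (iii). Solving this triangular system gives elements $\bar z_a\in F$, independent of $\lambda$, with
\[
D\sum_io_i=\sum_a\bar z_a\sum_{\ell\text{ an exponent of }z_a}\theta_\ell\,e^\ell\lambda(\ell).
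\]
Subtracting the sum of \eqref{eq:Do} over $i$ gives \eqref{eq:relation}. Let $F_0$ be generated over $\R$ by the $G$ elements $z_a$, $\bar z_a$ and $Z_i$. The coefficient of $s_{ij}$ is $(o_i-v_j)/Z_i$. It is analytic on the whole input space and is not identically zero when $A=0$, so it is not identically zero on $\mathcal B$.
\end{proof}

For a subspace $\cH\subseteq\Gamma$ put $F_\cH=F_0(e^g:g\in\cH)$. This is well defined, because adding a constant to $g$ multiplies $e^g$ by a real number.

\begin{lemma}\label{lem:merge}
Every subspace $\cH\subseteq\Gamma$ lies in a subspace $\cH'\subseteq\Gamma$ with $\dim\cH'\le\dim\cH+G$ and the following property. The exponentials of elements that are pairwise incongruent modulo $\cH'$ are linearly independent over $F_\cH$.
\end{lemma}
\begin{proof}
Since $F\subseteq F_\Gamma$, Lemma~\ref{lem:deriv} gives $\trdeg(F_\Gamma/\R)\ge\dim\Gamma$. On the other hand, $\trdeg(F_\cH/\R)\le G+\dim\cH$. So there are $g_1,\dots,g_a\in\Gamma$, with $a\ge\dim\Gamma-\dim\cH-G$, whose exponentials are algebraically independent over $F_\cH$.

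On the rational function field $F_\cH(e^{g_1},\dots,e^{g_a})$, take the valuation that sends a polynomial to its lexicographically least exponent vector in $\mathbb Z^a$. It is trivial on $F_\cH$. By Chevalley's extension theorem it extends to a valuation $\operatorname{val}$ on $F_\Gamma$, with values in an ordered abelian group.

The map $g\mapsto\operatorname{val}(e^g)$ is additive on $\Gamma$ and takes values in a torsion-free group. Its kernel $\cH'$ is therefore a $\Q$-subspace, and it contains $\cH$. The $g_1,\dots,g_a$ are independent modulo $\cH'$, which gives the dimension bound. Elements that are incongruent modulo $\cH'$ have exponentials with distinct valuations. In a nontrivial $F_\cH$-linear combination of such exponentials the least valuation occurs only once, so the combination is nonzero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:soft}}

Put $\eta=(1-h/d)/3$. It suffices to derive a contradiction from
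\begin{equation}\label{eq:small}
288\,G^4\le\eta^2\nu^5.
\end{equation}
Let $r=\lceil4G^2/\nu^2\rceil$. Since $G\ge\nu$, we have $r\le5G^2/\nu^2$, and \eqref{eq:small} gives
\begin{equation}\label{eq:rG}
rG\le\frac{5G^3}{\nu^2}\le\frac{\eta^2\nu^3}{48\,G}\le\frac{\nu^2}{48}.
\end{equation}

\noindent\emph{Step 1} (Matching target scores with single exponents).
Let $\cl(\cH)$ be the number of congruence classes into which $\cH$ divides the list $\mathcal L$. Start from $\cH_0=0$ and apply Lemma~\ref{lem:merge} $r$ times, obtaining $\cH_0\subseteq\dots\subseteq\cH_r$. The numbers $\cl(\cH_k)$ are nonincreasing and at most $G^2$. So some consecutive pair $\cH\subseteq\cH'$ in this chain satisfies
\[
\cl(\cH)-\cl(\cH')\le G^2/r\le\nu^2/4,\qquad \dim\cH\le(r-1)G .
\]

For each class $C$ modulo $\cH$, choose a member $\ell_C$ and write $\sum_{\ell\in C}c_\ell e^\ell=c_C\,e^{\ell_C}$ with $c_C\in F_\cH$. By Lemma~\ref{lem:merge}, the $e^{\ell_C}$ span a space of dimension at least $\cl(\cH')$ over $F_\cH$. Their space of linear relations thus has dimension at most $\nu^2/4$.

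By \eqref{eq:relation}, every $\lambda$ vanishing on $\cH$ gives such a relation, with coefficients $c_C\lambda(\ell_C)$. If $a$ of the $\ell_C$ with $c_C\ne0$ are independent modulo $\cH$, then functionals dual to them give $a$ independent relations. Hence the $\ell_C$ with $c_C\neq0$, together with $\cH$, span a space $\cH^+$ of dimension at most $\dim\cH+\nu^2/4$.

Call a pair $(i,j)$ \emph{good} if $s_{ij}$ is congruent modulo $\cH$ to an exponent of the simulator. The $s_{ij}$ are independent in $\Gamma$, since the monomial $X_{i0}A_{01}X_{j1}$ occurs only in $s_{ij}$. Consequently at most $2\dim\cH$ of them share a class with another target score. Any remaining $s_{ij}$ whose pair is not good is alone in its class. That class has $c_C\ne0$ by Lemma~\ref{lem:relation}, so $s_{ij}\in\cH^+$. The number of pairs that are not good is therefore at most
\[
3\dim\cH+\nu^2/4\le\nu^2/2,
\]
by \eqref{eq:rG}. So at least $\nu^2/2$ pairs in $I\times J$ are good.

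For each good pair $p$, fix an exponent $\ell_p$ of the simulator with $s_p-\ell_p\in\cH$. If $\ell_p$ is a softmax score $\langle\mathbf q_t,\mathbf k_s\rangle$, colour $p$ by the layer, the head and the querying token $t$. Give all other good pairs one additional colour. There are at most $G$ colours.

\medskip
\noindent\emph{Step 2} (A well-spread set with few colours).
Put $\Delta=\lceil\nu^2/(4G)\rceil\le\nu$ and $b=\lceil\eta\nu/12\rceil$. We build a set $\Sigma\subseteq I\times J$ of good pairs in $b$ rounds. Call a row or column \emph{full} if it contains at least $\eta\Delta$ pairs of $\Sigma$. Each round adds $\Delta$ new good pairs of a single colour, avoiding the rows and columns that are full at its start.

This is always possible. Before any round, $|\Sigma|\le(b-1)\Delta<\eta\nu\Delta/12$. So at most $\nu/12$ rows and $\nu/12$ columns are full, and $|\Sigma|\le\nu^2/12$. At least $\nu^2/2-\nu^2/6-\nu^2/12=\nu^2/4$ good pairs are available, and some colour has at least $\Delta$ of them.

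In the end $\Sigma$ has $b\Delta$ pairs and at most $b$ colours. Each row and each column contains at most $(1+\eta)\Delta$ of its pairs. Since $b\Delta\ge\eta\nu^3/(48G)$, inequality \eqref{eq:rG} gives
\begin{equation}\label{eq:codim}
rG\le\eta\,b\Delta .
\end{equation}

\noindent\emph{Step 3} (An upper bound on rank).
Choose $\xi_0\in\mathcal B$ with $A_0$ invertible. Take gradients and Hessians with respect to $X$ at $\xi_0$. If $\ell_p=\sum_cq_ck_c$ is a softmax score, put
\[
S_p=\sum_c\big(\nabla q_c\,\nabla k_c^\top+\nabla k_c\,\nabla q_c^\top\big).
\]
Otherwise $\ell_p$ is a node, and we put $S_p=0$. In both cases $\nabla^2\ell_p-S_p$ is a real combination of Hessians of nodes. Hence all the matrices $\nabla^2s_p-S_p$ lie in the real span of the Hessians of the nodes and of a basis of $\cH$. This span has dimension at most $rG$.

Let $\mathcal K$ be the space of real $I\times J$ matrices $Y$ supported on $\Sigma$ such that
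\begin{equation}\label{eq:hess}
\sum_{p\in\Sigma}Y_p\,\nabla^2s_p=\sum_{p\in\Sigma}Y_p\,S_p .
\end{equation}
By \eqref{eq:codim}, $\dim\mathcal K\ge(1-\eta)b\Delta$. The left side of \eqref{eq:hess} consists of the off-diagonal block $Y\otimes A_0$ and its transpose, so its rank is $2d\rank Y$. On the right side, pairs of the same colour share their query. Their total contribution has the form $\sum_c(\nabla q_c\,u_c^\top+u_c\nabla q_c^\top)$ with at most $h$ values of $c$, and so has rank at most $2h$. There are at most $b$ colours. Therefore
\begin{equation}\label{eq:rankup}
\rank Y\le hb/d=(1-3\eta)\,b\qquad\text{for all }Y\in\mathcal K .
\end{equation}

\noindent\emph{Step 4} (A matrix of larger rank).
This step is the argument of \citet{meshulam1985}. The \emph{leading position} of a nonzero matrix is the position of its first nonzero entry in row-major order. By Gaussian elimination, the members of $\mathcal K$ have $\dim\mathcal K$ distinct leading positions, all in $\Sigma$. A row or column covers at most $(1+\eta)\Delta$ of them. By K\H{o}nig's theorem there are $Y_1,\dots,Y_a\in\mathcal K$ whose leading positions lie in distinct rows and distinct columns, with
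\[
a\ge\frac{1-\eta}{1+\eta}\,b\ge(1-2\eta)\,b .
\]

Number the rows and the columns by $[\nu]$. Multiply row $i$ by $\theta^{\nu i}$ and column $j$ by $\theta^j$, where $\theta>0$; this preserves rank. After each scaled $Y_k$ is divided by its leading entry, it tends as $\theta\to0$ to the matrix with a single $1$ at its leading position. The sum of these limits has rank $a$. So for small $\theta$, a linear combination of $Y_1,\dots,Y_a$ has rank at least $(1-2\eta)b$. This contradicts \eqref{eq:rankup}.

Thus \eqref{eq:small} is false, and $G>288^{-1/4}\,\eta^{1/2}\,\nu^{5/4}$. Since $G=O(NLw)$ and $\nu\ge n/3$, the theorem follows. \qed

\end{document}
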